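# First-Order Algorithm That Skips the $k$ Flattest Directions of a Two-Person Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear convergence of first-order methods for the equilibrium problem

$$\min_{x\in Q_1}\max_{y\in Q_2}x^{\mathrm T}Ay=\max_{y\in Q_2}\min_{x\in Q_1}x^{\mathrm T}Ay$$

is governed by the condition measure $\delta(A)$ of Gilpin, Peña, and Sandholm, which behaves like a smallest singular value. We ask what the other singular values of a game are, and whether an algorithm can skip the small ones. We define measures $\delta_0\le\delta_1\le\cdots$ for each player. For every $k$ we give a randomized algorithm that stores $\mathcal O(k+1)$ vectors and, for strategy sets of bounded diameter, finds an $\epsilon$-equilibrium with

$$\mathcal O\Big(\frac{\|A\|}{\delta_k}\Big(\ln\frac1\epsilon+\sum_{j<k}\ln\frac{2\delta_k}{\delta_j}\Big)\Big)$$

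matrix-vector products in expectation. The $k$ worst directions thus enter only logarithmically. The bound involves the measures of just one player, and either player may be used. A lower bound for randomized algorithms shows that, over general convex strategy sets, the bound is optimal up to a constant factor when the $k$ small measures are well separated from $\delta_k$.

## 1 Introduction

Large zero-sum games are usually solved by methods that access the payoff matrix $A$ only through matrix-vector products. Nesterov's smoothing technique [14] needs $\mathcal O(1/\epsilon)$ products to reach an $\epsilon$-equilibrium. Gilpin, Peña, and Sandholm [8] showed that restarting it reduces this to $\mathcal O\big(\frac{\|A\|}{\delta(A)}\ln(1/\epsilon)\big)$. Here $\delta(A)$ is the infimum, over non-equilibrium strategy pairs, of the duality gap divided by the distance to the equilibrium set.

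This measure records only the flattest direction of the worse-conditioned player. Suppose we add to a game a single strategy that misses being a best response by a small amount $\theta$. Then $\delta(A)\le\theta$, however well behaved the rest of the game is.

For linear equations the corresponding difficulty has a classical remedy. If the singular values are $\sigma_0\le\sigma_1\le\cdots\le\sigma_{\max}$, the conjugate gradient method on the normal equations needs only

$$\mathcal O\Big(\frac{\sigma_{\max}}{\sigma_k}\Big(\ln\frac1\epsilon+\sum_{j<k}\ln\frac{2\sigma_k}{\sigma_j}\Big)\Big)$$

iterations [3]. The proof uses eigenvectors and polynomial approximation, and neither is available for a nonsmooth constrained problem.

We show that the same bound can nevertheless be attained for games. Let $f(x)=\max_{y\in Q_2}x^{\mathrm T}Ay$, let $v$ be the value of the game, and let $x^*$ be an optimal strategy of player 1. Define $\delta_j$ as the supremum of the numbers $c\ge0$ for which some linear subspace $V$ of dimension at most $j$ satisfies

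$$f(x)-v\ \ge\ c\cdot\mathsf{dist}(x-x^*,V)\qquad\text{for all }x\in Q_1. \tag{1}$$

Our main result, Theorem 2, is the conjugate gradient bound with $\delta_j$ in place of $\sigma_j$. The algorithm is told neither the subspaces nor the value $v$. There are two consequences.

First, a few flat directions are cheap. The cost is $\mathcal O\big((k+1)\frac{\|A\|}{\delta_k}\ln(1/\epsilon)\big)$, however small $\delta(A)$ is.

Second, one well-conditioned player suffices. The algorithm returns strategies for both players, but its cost does not depend on the conditioning of player 2. When the equilibrium is unique, $\delta(A)$ is the *minimum* of the two players' values of $\delta_0$. Already for $k=0$, we replace it by their *maximum*.

Theorem 9 gives the matching lower bound.

## 2 First-Order Methods

Throughout, $A\in\mathbb R^{m\times n}$ is nonzero, and $Q_1\subseteq\mathbb R^m$ and $Q_2\subseteq\mathbb R^n$ are compact convex sets with Euclidean diameters $D_1,D_2>0$. Simplices give matrix games and treeplexes give sequential games. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for $\log_2$. Put

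$$\phi(y)=\min_{x\in Q_1}x^{\mathrm T}Ay,\qquad F(x,y)=f(x)-\phi(y).$$

A pair is an $\epsilon$-equilibrium if $F(x,y)\le\epsilon$.

The measure $\delta(A)$ was characterized in [13]. Linear rates under similar error bounds are known for optimistic gradient methods [19] and restarted primal-dual methods [2]. Lu and Yang [12] traced the slow phase of the primal-dual hybrid gradient method to near-degeneracy. For linear programs with a unique solution, Xiong [20] obtained a closed-form bound that is inversely proportional to the smaller of a primal and a dual stability radius. These global bounds can be made arbitrarily large by a single near-tie.

Other results avoid such constants by perturbing the game at random [1], or by using a circuit imbalance measure that involves all bases [5]. Without conditioning assumptions, $\tilde{\mathcal O}(\epsilon^{-2/3})$ products suffice for matrix games with bounded entries [10]. Gladin [9] adapts to a low-dimensional span of subgradients, whereas here the subgradients may span the whole space. We know of no earlier dimension-free linear rate for games that is logarithmic in the flattest directions, or that needs the conditioning of only one player.

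Several of our tools are borrowed. The inner iteration is Tseng's splitting method [18], with a known low-rank part of $A$ treated implicitly, as in deflation [15] and in [10]. The rank-one changes of metric and their determinant potential descend from space dilation [17] and rescaling algorithms [6]. We keep the rank small by a multiplicative version of Liberty's shrinking step [11]. The strategy of player 2 is assembled by the geometric series used to prove the open mapping theorem.

We count *first-order iterations*. Each uses $\mathcal O(1)$ products with $A$ and $A^{\mathrm T}$, and one auxiliary problem that needs no further products. We assume the auxiliary problems are solved exactly. For $k=0$ they are Euclidean projections, as in [8]. Section 2.5 describes them in general.

### 2.1 Probing Scheme

Fix a parameter $\delta>0$ and the constants

$$s=2^{-8},\qquad K=2^{14},\qquad \eta=2^{-25}.$$

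A *metric* is a matrix $H=I+WW^{\mathrm T}$. With the current metric we associate the dual pair of norms

$$|u|=(u^{\mathrm T}H^{-1}u)^{1/2}\le\|u\|,\qquad |g|_*=(g^{\mathrm T}Hg)^{1/2}\ge\|g\|.$$

The formula for the least-norm solution of a linear system gives

$$|u|^2=\min\{\|w\|^2+\|p\|^2: w+Wp=u\}. \tag{2}$$

The basic subroutine takes a center $\hat x\in Q_1$, a radius $R>0$, a metric $H$, and a *tilt* $g$ with $|g|_*\le1$. It works with

$$x(w,p)=\hat x+w+Wp,\qquad \mathcal L(w,p,y)=x(w,p)^{\mathrm T}(Ay+s\delta g).$$

**probe**$(\hat x,R,H,g)$

1. Let $T=\big\lceil\frac{\|A\|D_2}{2\eta\delta}\big\rceil$, $\tau=\frac{R}{2\eta\delta T}$, $\sigma=\frac1{\tau\|A\|^2}$, $(w_0,p_0)=0$, and $y_0\in Q_2$.
2. For $t=0,\dots,T-1$:

   (a) Let $(\tilde w_t,\tilde p_t,\tilde y_t)$ be the saddle point, subject to $x(w,p)\in Q_1$ and $y\in Q_2$, of
   $$\mathcal L(w,p,y)-(w-w_t)^{\mathrm T}A(y-y_t)+\frac{\|w-w_t\|^2+\|p-p_t\|^2}{2\tau}-\frac{\|y-y_t\|^2}{2\sigma}.$$
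   (b) Let $w_{t+1}=\tilde w_t-\tau A(\tilde y_t-y_t)$, $\;p_{t+1}=\tilde p_t$, and $y_{t+1}=\tilde y_t+\sigma A^{\mathrm T}(\tilde w_t-w_t)$.
3. Let $\bar x$ and $\bar y$ be the averages of the points $x(\tilde w_t,\tilde p_t)$ and $\tilde y_t$. Let $\bar u=(\bar x-\hat x)/R$.
4. If $|\bar u|>1$, return *long* with $u=\bar u/|\bar u|$.
5. Otherwise let $a'$ minimize
   $$\psi(a)=\frac{(\hat x+Ra)^{\mathrm T}A\bar y}{\delta R}+s\,g^{\mathrm T}a+\eta|a|^2\quad\text{subject to }\hat x+Ra\in Q_1.$$
   Return *short* with $\bar x$, $\bar y$, and $e=-(2\eta/s)H^{-1}a'$.

A probe finds either a direction in which $f$ barely increases, or an affine lower bound on $f$ whose slope nearly cancels the tilt.

**Proposition 1** *If the outcome is long, then $|u|=1$, $\hat x+Ru\in Q_1$, and*

$$f(\hat x+Ru)\le f(\hat x)+2s\delta R. \tag{3}$$

*If it is short, then $|\bar x-\hat x|\le R$, $|e|_*\le1/K$, and*

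$$x^{\mathrm T}A\bar y\ \ge\ f(\bar x)-2s\delta R+s\delta\,(e-g)^{\mathrm T}(x-\hat x)\qquad\text{for all }x\in Q_1. \tag{4}$$

PROOF. Give triples $z=(w,p,y)$ the inner product with norm $\|z\|_\circ^2=(\|w\|^2+\|p\|^2)/\tau+\|y\|^2/\sigma$. For every feasible $z$, the optimality conditions in Step 2(a) give

$$\begin{aligned}\mathcal L(\tilde w_t,\tilde p_t,y)-\mathcal L(w,p,\tilde y_t)&\le\langle z_t-z_{t+1},\tilde z_t-z\rangle_\circ\\&=\tfrac12\big(\|z_t-z\|_\circ^2-\|z_{t+1}-z\|_\circ^2\big)+\tfrac12\big(\|z_{t+1}-\tilde z_t\|_\circ^2-\|z_t-\tilde z_t\|_\circ^2\big).\end{aligned}$$

The last bracket is nonpositive because $\tau\sigma\|A\|^2=1$. Average over $t$, maximize over $y$, and choose $(w,p)$ by (2). Since $\frac1{2\tau T}=\frac{\eta\delta}R$ and $\frac{D_2^2}{2\sigma T}\le\eta\delta R$, every $x=\hat x+Ra\in Q_1$ satisfies

$$f(\bar x)-x^{\mathrm T}A\bar y\ \le\ \delta R\,\big(s\,g^{\mathrm T}(a-\bar u)+\eta|a|^2+\eta\big). \tag{5}$$

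Suppose $|\bar u|>1$. Taking $a=0$ gives $f(\bar x)\le f(\hat x)+2s\delta R|\bar u|$, and (3) follows by convexity.

Suppose $|\bar u|\le1$, and put $\mu=f(\bar x)/(\delta R)+s\,g^{\mathrm T}\bar u-\eta$. Inequality (5) says that $\psi\ge\mu$. By strong convexity,

$$\psi(a)\ge\mu+\eta|a-a'|^2 \tag{6}$$

for all feasible $a$. Also $\psi(\bar u)\le\mu+2\eta$, so $|a'|\le1+\sqrt2$ and $|e|_*\le5\eta/s\le1/K$. Expanding the square in (6) gives

$$\frac{x^{\mathrm T}A\bar y}{\delta R}\ge\mu+s(e-g)^{\mathrm T}a.$$

Since $\mu\ge f(\bar x)/(\delta R)-2s$, this proves (4). □

### 2.2 Deflated Scheme

After a long outcome we stretch the metric along $u$, and then shrink it to control its rank.

**dilate**$(H,u)$

1. Let $H^+=H+3uu^{\mathrm T}$. Let $\lambda$ be its $(2k+1)$-st largest eigenvalue, with $\lambda=1$ if $m\le2k$.
2. Replace each eigenvalue $\lambda_i$ of $H^+$ by $\max\{1,\lambda_i/\lambda\}$, and return the result $H'$.

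If $|u|=1$ and $\operatorname{rank}(H-I)\le2k$, then $I\preceq H'\preceq H^+\preceq4H$ and $\operatorname{rank}(H'-I)\le2k$. In particular, halving the tilt after a dilation preserves $|g|_*\le1$.

The next subroutine turns a good strategy of player 1 into a good strategy of player 2. Each short probe cancels the slope left by its predecessors.

**certify**$(\hat x,N)$

1. Let $R=8\epsilon/\delta$, $H=I$, $g=0$, $\hat y=0$, $\omega=1$, and $\Omega=0$. These variables are local.
2. Repeat $N$ times: call **probe**$(\hat x,R,H,g)$.
   - If long, let $H\leftarrow$ **dilate**$(H,u)$, $\;g\leftarrow g/2$, $\;\omega\leftarrow2\omega$.
   - If short, let $\hat y\leftarrow\hat y+\omega\bar y$, $\;\Omega\leftarrow\Omega+\omega$, $\;g\leftarrow2e$, $\;\omega\leftarrow\omega/2$.
3. Return $\hat y/\Omega$, or any point of $Q_2$ if $\Omega=0$.

The main algorithm follows.

**deflated**$(A,k,\delta,\epsilon)$

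1. Let $R=D_1$, $H=I$, and $g=0$. Call **probe**$(x_0,R,H,g)$ at any $x_0\in Q_1$. The outcome is necessarily short. Let $\hat x=\bar x$.
2. For rounds $N=1,2,\dots$:

   (a) Call **probe**$(\hat x,R,H,g)$ and **probe**$(\hat x,R,H,-g)$.

   (b) If some outcome is long, with direction $u$, let $H\leftarrow$ **dilate**$(H,u)$, $\;g\leftarrow g/2$, $\;R\leftarrow2R$.

   (c) Otherwise denote the outputs by $\bar x^\pm,e^\pm$. Replace $\hat x$ by whichever of $\hat x,\bar x^+,\bar x^-$ has the least value of $f$. Draw $\alpha$ uniformly from $[0,2\pi]$ and let
   $$g\leftarrow\tfrac K2(e^+\cos\alpha+e^-\sin\alpha),\qquad R\leftarrow R/2.$$
   (d) If $N$ is a power of two, let $y=$ **certify**$(\hat x,N)$. If $F(\hat x,y)\le\epsilon$, return $(\hat x,y)$.

The product $\delta R$ is a guess at the scale of the unknown gap $f(\hat x)-v$. The difficulty is that the guess can fall far below the gap unnoticed, while $\hat x$ rests in a nearly flat valley. Long directions found at such times need not be related to $V$. The tilt detects this situation. Whenever the guess is too small, Step 2(c) amplifies the correlation between $g$ and $\hat x-x^*$. This correlation is bounded, so long outcomes must eventually occur and raise $R$.

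For $j=0,\dots,k$ put

$$\rho_j=\max\Big\{1,\ \frac{\delta}{\max\{\delta_j,\ \epsilon/D_1\}}\Big\},\qquad\text{and let}\quad L=\log\Big(2+\frac{\delta D_1}\epsilon\Big).$$

**Theorem 2** *Assume $0<\delta\le\delta_k$. Algorithm* **deflated** *returns an $\epsilon$-equilibrium with probability one. Its state consists of $\mathcal O((k+1)(m+n))$ numbers. The expected number of first-order iterations is at most*

$$C\Big(1+\frac{\|A\|D_2}\delta\Big)\Big(L+\sum_{j<k}\log(2\rho_j)\Big), \tag{7}$$

*where $C$ is an absolute constant.*

PROOF. See Section 2.4. □

Applying the theorem to $-A^{\mathrm T}$ gives the same statement for the measures of player 2.

**Corollary 3**

*(a) The bound (7) is $\mathcal O\big((k+1)(1+\|A\|D_2/\delta)L\big)$, even if $\delta_0=\dots=\delta_{k-1}=0$.*

*(b) For $k=0$, the bound is attained by a deterministic algorithm.*

*(c) Suppose $\delta_k>0$, and let $\mathcal B$ be the bound (7) for $\delta=\min\{\delta_k,\|A\|D_2\}$. An expected $\mathcal O(\mathcal B\log\mathcal B)$ iterations suffice without any estimate of $\delta_k$.*

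The corollary is also proved in Section 2.4.

### 2.3 The Condition Measures $\delta_j$

If (1) holds with $c>0$, then $x^*+V$ contains every optimal strategy. Hence $\delta_j$ does not depend on the choice of $x^*$. By compactness, the supremum defining it is attained when finite.

Three special cases help to interpret these numbers.

- If $f(x)=\|B(x-x^*)\|$ on a ball containing $x^*$ in its interior, then $\delta_j$ is the $(j+1)$-st smallest singular value of $B$, by the Courant–Fischer theorem.
- If the optimal set of player 1 has dimension $j$, then $\delta_j\ge\delta(A)$, by taking $x^*+V$ to be its affine hull. If the equilibrium is unique, the identity $F=(f-v)+(v-\phi)$ shows that $\delta(A)$ is the smaller of the two players' values of $\delta_0$.
- Suppose $Q_1$ is a polytope, $y^*$ is optimal, and the vertices $x$ with $x^{\mathrm T}Ay^*<v+\theta$ lie in an affine space of dimension $k$. Then $\delta_k\ge\theta/D_1$. Indeed, a mixture with weight $\mu$ on the other vertices has $f\ge v+\theta\mu$ and lies within $\mu D_1$ of that space.

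For a matrix game with a unique equilibrium $(x^*,y^*)$ we can be more explicit. Let $I$ and $J$ be the supports. By strict complementarity, every pure strategy outside them is strictly worse than a best response. On pairs $(x,t)$ with $\sum_ix_i=1$, consider the affine functions

$$\xi=\Big(\big(t-(A^{\mathrm T}x)_j\big)_{j\in J},\ (x_i)_{i\notin I}\Big).$$

With the positive vector $\pi=\big((y_j^*)_{j\in J},\ ((Ay^*)_i-v)_{i\notin I}\big)$ we have $t-v=\pi^{\mathrm T}\xi$.

If $\xi=0$, then $t=v$ and a small step from $x^*$ towards $x$ stays optimal, so $x=x^*$. Thus $\xi$ is injective and $|J|\ge|I|$. By symmetry $|I|=|J|$, so $\xi$ is a bijection onto $\mathbb R^m$. Write its inverse as $x-x^*=\sum_l\xi_ld_l$. Call the numbers $\pi_l/\|d_l\|$ the *edge slopes* of player 1.

**Proposition 4** *In a matrix game with a unique equilibrium, $\delta_0$ is the smallest edge slope. For $k<m$, $\delta_k$ is at least the $(k+1)$-st smallest.*

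PROOF. Order the edges by increasing slope and take $V=\operatorname{span}\{d_1,\dots,d_k\}$. For $x\in Q_1$ and $t=f(x)$ we have $\xi\ge0$. Hence

$$\mathsf{dist}(x-x^*,V)\le\sum_{l>k}\xi_l\|d_l\|\le\frac{\|d_{k+1}\|}{\pi_{k+1}}\,(f(x)-v).$$

Conversely, for small $c>0$ the point $x^*+cd_1$ is feasible and has $f\le v+c\pi_1$. □

Apart from differences of normalization, the case $k=0$ is the game version of a formula in [20]. The bound of [8] is thus set by the smallest of the $m+n$ slopes of both players. Ours is set by the $(k+1)$-st smallest slope of either one.

For example, take a game with a unique equilibrium and append $k\ge1$ rows that miss being best responses by $\theta$. The old slopes are unchanged and the new ones are at most $\theta$. So $\delta(A)\le\theta$, while $\delta_k$ is at least the condition measure of the original game. Appending instead any number of such columns also forces $\delta(A)\le\theta$, and leaves even $\delta_0$ unchanged.

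We return to general $Q_1,Q_2$ and assume $0<\delta\le\delta_k$. Call a vector $u$ *flat* if $u=(x-x')/R$ for some $R\ge4\epsilon/\delta$ and some $x,x'\in Q_1$ with $f(x),f(x')\le v+\delta R/8$. The next lemma places all flat vectors near one low-dimensional ellipsoid of controlled volume.

**Lemma 5** *There is a matrix $G$ of rank at most $k$ such that every flat vector can be written as $u=Gp+r$ with $\|p\|,\|r\|\le1/4$, and*

$$\Lambda:=\log\det(I+G^{\mathrm T}G)\ \le\ 21\sum_{j<k}\log(2\rho_j).$$

PROOF. For each $j\le k$ there is a subspace $V_j$ of dimension at most $j$ with

$$\mathsf{dist}(u,V_j)\le\rho_j/4\qquad\text{for all flat }u.$$

If $\delta_j\ge\epsilon/D_1$, this follows from (1) with $c=\min\{\delta,\delta_j\}$. Otherwise it follows from $\|u\|\le\delta D_1/(4\epsilon)$. Note that $\rho_0\ge\dots\ge\rho_k=1$. For $k=0$ take $G=0$.

For $k\ge1$ let $j_i=\lfloor k/2^i\rfloor$, let $q$ be the first index with $j_q=0$, and let $P_i$ be the orthogonal projector onto $V_{j_i}$. Since $P_q=0$,

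$$u=r+\sum_{i=1}^qu_i,\qquad r=(I-P_0)u,\qquad u_i=P_0(P_{i-1}-P_i)u.$$

Here $\|r\|\le1/4$ and $\|u_i\|\le\rho_{j_i}/2$. The vector $u_i$ lies in $P_0(V_{j_{i-1}}+V_{j_i})$, a subspace of $V_k$ of dimension at most $j_{i-1}+j_i$.

Let the $i$-th block of columns of $G$ be an orthonormal basis of this subspace multiplied by $2^{i+1}\rho_{j_i}$. Then $G$ has rank at most $k$, and $\sum_iu_i=Gp$ with $\|p\|^2\le\sum_{i\ge1}4^{-i-2}<1/16$. By Hadamard's inequality,

$$\Lambda\le\sum_{i=1}^q(j_{i-1}+j_i)\,(2i+3+2\log\rho_{j_i}).$$

As $j_{i-1}+j_i\le3k/2^i$, the terms $2i+3$ contribute at most $21k$. Put $j_{q+1}=-1$. Then

$$j_{i-1}+j_i\le3j_i+1\le7(j_i-j_{i+1}),$$

and $\rho_j\ge\rho_{j_i}$ for $j_{i+1}<j\le j_i$. So the remaining terms contribute at most $14\sum_{j<k}\log\rho_j$. □

### 2.4 Proof of Theorem 2

We measure how much of this ellipsoid the metric has learned by

$$\Phi(H)=2\Lambda-2\log\det M(H)-\log\det H,\qquad M(H)=I+G^{\mathrm T}H^{-1}G.$$

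Then $\Phi(I)=0$, and $\Phi(H)\le2\Lambda$ for every metric $H$.

**Lemma 6** *A call to* **dilate** *decreases $\Phi$ by at most $2$. If $u$ is flat, it increases $\Phi$ by at least $1$.*

PROOF. Consider first the passage from $H$ to $H^+$. We have $\det H^+=4\det H$. Put $M=M(H)$ and $b=G^{\mathrm T}H^{-1}u$. The Sherman–Morrison formula gives $M(H^+)=M-\frac34bb^{\mathrm T}$, so

$$\frac{\det M(H^+)}{\det M}=1-\tfrac34\,b^{\mathrm T}M^{-1}b\le1.$$

Thus $\Phi$ falls by at most $2$. If $u$ is flat, write $u=Gp+r$ as in Lemma 5. Then

$$b^{\mathrm T}M^{-1}b\ \ge\ 2b^{\mathrm T}p-p^{\mathrm T}Mp\ =\ 1-|r|^2-\|p\|^2\ \ge\ \tfrac78.$$

In that case $\Phi$ rises by at least $2\log(32/11)-2>1$.

Consider next the passage from $H^+$ to $H'$. At most $2k+1$ eigenvalues of $H^+$ exceed $1$, so its log-determinant falls by exactly $(2k+1)\log\lambda$. Since $H'\succeq H^+/\lambda$ and $G$ has rank at most $k$, we have $\det M(H')\le\lambda^k\det M(H^+)$. Hence this step does not decrease $\Phi$. □

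**Lemma 7** *If $f(\hat x)\le v+\epsilon/2$ and $N\ge4\Lambda+L$, then* **certify**$(\hat x,N)$ *returns $y\in Q_2$ with $\phi(y)\ge v-\epsilon/2$.*

PROOF. Here $\delta R/8=\epsilon$ and $2s\delta R=\epsilon/16$. By (3), every long direction is flat. By Lemma 6 there are at most $2\Lambda$ long outcomes. At the end we therefore have

$$\omega\le2^{4\Lambda-N}\le\frac{\epsilon}{\delta D_1}.$$

Some outcome is short, and $\omega\ge1$ at the first such outcome, so $\Omega\ge1$.

By induction, using (4) and $f(\bar x)\ge v$, the inequality

$$x^{\mathrm T}A\hat y\ \ge\ \Omega\,(v-\epsilon/16)+s\delta\,\omega\,g^{\mathrm T}(x-\hat x)\qquad\text{for all }x\in Q_1$$

holds after every probe. Indeed, a long outcome leaves $\omega g$ unchanged, and a short one replaces it by $\omega g+\omega(e-g)=(\omega/2)(2e)$.

The point $\hat y/\Omega$ is a convex combination of points of $Q_2$. Since $\|g\|\le1$, it satisfies $\phi(\hat y/\Omega)\ge v-\epsilon/16-s\epsilon$. □

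**Lemma 8** *Let $\nu$ be the number of rounds of* **deflated** *until $f(\hat x)\le v+\epsilon/2$ first holds. Then $\mathbb E\,\nu\le8\Lambda+2L+12$.*

PROOF. We may assume $\nu\ge1$. With each state of the algorithm associate

$$\gamma=\frac{\max\{f(\hat x)-v,\ \epsilon/2\}}{s\delta R},\qquad z=\frac{g^{\mathrm T}(\hat x-x^*)}R,\qquad \ell=\log\frac{D_1}R,$$

$$X=\log\max\{1,\gamma/12\},\qquad Z=\log\max\{1,|z|/6\},$$

and the potential

$$\Pi=4\Phi(H)+Z+\ell-12X.$$

After Step 1, inequality (4) at $x=x^*$ gives $\gamma\le3$. So $\Pi=0$ initially.

In every state, $1/R\le2s\delta\gamma/\epsilon$, which gives $\ell\le X+L$. Also $|z|\le2^\ell$, which gives $Z\le X+L$. Therefore

$$\Pi\le8\Lambda+2L. \tag{8}$$

We show that each of the first $\nu$ rounds raises $\Pi$ by at least $1$ in conditional expectation, apart from a possible loss of $12$ in round $\nu$. Primes denote values after the round.

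*Rounds with a long outcome.* Here $z'=z/4$, $\ell'=\ell-1$, and $\gamma'=\gamma/2$. So $Z+\ell$ falls by at most $3$, and $X$ does not rise.

If $\gamma\ge24$, then $X'=X-1$. By Lemma 6, $\Pi'-\Pi\ge-8-3+12=1$.

If $\gamma<24$, then $R>\epsilon/(48s\delta)>4\epsilon/\delta$. By (3), both $f(\hat x)$ and $f(\hat x+Ru)$ are at most $v+26s\delta R\le v+\delta R/8$. So $u$ is flat, and $\Pi'-\Pi\ge4-3=1$.

*Rounds with two short outcomes.* Here $\Phi$ is unchanged, $\ell'=\ell+1$, and $X'\le X+1$. Put $z_\pm=(e^\pm)^{\mathrm T}(\hat x'-x^*)/R$. Apply (4) at $x=x^*$, where its left side is at most $v$. Since $f(\bar x^\pm)\ge f(\hat x')$ and $|\hat x'-\hat x|\le R$, we obtain

$$z_\pm\ \ge\ \pm z+\frac{f(\hat x')-v}{s\delta R}-3.$$

Consequently

$$\zeta:=\sqrt{z_+^2+z_-^2}\ \ge\ |z|+\frac{f(\hat x')-v}{s\delta R}-3. \tag{9}$$

All these quantities are determined before $\alpha$ is drawn, and $z'=K(z_+\cos\alpha+z_-\sin\alpha)$. The mean of $\log|\cos\alpha|$ is $-1$, so $\mathbb E\log|z'|=\log(K\zeta/2)$ when $\zeta>0$. As $K=2^{14}$,

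$$\zeta\ge\tfrac12\max\{|z|,6\}\quad\Longrightarrow\quad\mathbb E\,Z'\ge Z+12. \tag{10}$$

If $|z|\ge6$, the hypothesis of (10) holds by (9). If $|z|<6$, then $Z=0$. Thus $\mathbb E\,Z'\ge Z$ always. There are now three cases.

- If $\gamma'\le12$, then $X'=0$, so $\mathbb E\,\Pi'-\Pi\ge1$.
- If $\gamma'>12$ and this is not round $\nu$, the fraction in (9) equals $\gamma'/2>6$. Then (10) applies, and $\mathbb E\,\Pi'-\Pi\ge12+1-12=1$.
- In round $\nu$ we still have $\mathbb E\,\Pi'-\Pi\ge1-12$.

Summing over the first $\min\{\nu,t\}$ rounds and using (8) gives $\mathbb E\min\{\nu,t\}-12\le8\Lambda+2L$. Let $t\to\infty$. □

We can now prove Theorem 2. The value $f(\hat x)$ never increases. By Lemma 7, the algorithm halts no later than the first power of two $N\ge\max\{\nu,4\Lambda+L\}$. By then it has made at most $4N+1$ probes, including those inside **certify**. Each probe takes $T=\mathcal O(1+\|A\|D_2/\delta)$ iterations. Lemmas 5 and 8 give (7).

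The state consists of $\mathcal O(1)$ vectors and, for each of the two metrics in use, the matrices $W$ and $A^{\mathrm T}W$. These have at most $2k+1$ columns. □

PROOF OF COROLLARY 3. Part (a) holds because $\log\rho_j\le L$.

For (b), keep $H=I$ and $g=0$. After Step 1, repeatedly probe, set $\hat x=\bar x$, and halve $R$. The invariant $f(\hat x)-v\le6s\delta R$ holds initially. A long outcome would give two points at distance $R$ that both lie within $8sR$ of $x^*$, which is impossible. A short outcome gives $f(\bar x)-v\le3s\delta R$, by (4) at $x^*$, so the invariant is preserved. After $\lceil L\rceil$ steps we have $f(\hat x)\le v+\epsilon/2$, and Lemma 7 applies with $\Lambda=0$.

For (c), proceed in stages $t=1,2,\dots$. In stage $t$, run the algorithm afresh for $2^t$ iterations with each guess $\delta=2^{-i}\|A\|D_2$, $0\le i\le t$. Any output is correct, by Step 2(d). Once $2^t$ exceeds a constant multiple of $\mathcal B$, some valid guess has expected cost at most $2\mathcal B$, and the stage succeeds with probability at least $3/4$ by Markov's inequality. Stage $t$ costs at most $(t+1)2^t$, so the expected total is $\mathcal O(\mathcal B\log\mathcal B)$. □

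### 2.5 The Auxiliary Problems in *probe*

For fixed $p$, the problem in Step 2(a) of **probe** separates into two Euclidean projections:

$$\begin{aligned}x(w,p)&=\operatorname{proj}_{Q_1}\big(\hat x+w_t+Wp-\tau(Ay_t+s\delta g)\big),\\ y&=\operatorname{proj}_{Q_2}\big(y_t+\sigma A^{\mathrm T}(\hat x+w_t)+\sigma(A^{\mathrm T}W)p\big).\end{aligned}$$

What remains is to minimize a smooth, strongly convex function of at most $2k$ variables $p$. Its value and gradient cost these two projections and $\mathcal O((k+1)(m+n))$ arithmetic operations. By (2), Step 5 has the same form.

For simplices and treeplexes, the projections are those computed in [8]. For any polytopes, the auxiliary problems can be written as convex quadratic programs, so they can be solved exactly.

No products with $A$ are needed during this minimization, because $A^{\mathrm T}W$ is stored. In **dilate**, the new columns of $W$ are linear combinations of the old columns and $u$. Hence the single product $A^{\mathrm T}u$ suffices to update $A^{\mathrm T}W$.

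## 3 Lower Bound

In (7), each flat direction costs a multiple of $\|A\|D_2/\delta_k$ iterations. By contrast, a *large* outlying singular value of a linear system costs only $\mathcal O(1)$ iterations [3, 7]. We show that the higher price is necessary, even with unlimited memory and computation. Let $\mathbb B^n$ denote the Euclidean unit ball.

**Theorem 9** *Let $0<\beta_0\le\dots\le\beta_k=\delta\le1/2$, where $\beta_j\le\delta/(4(j+1)^4)$ for $j<k$. Let $0<\epsilon\le\beta_0/64$, and let $T$ be a positive integer with*

$$T<\frac1{2\delta}\Big(\ln\frac\delta{16\epsilon}+\frac12\sum_{j<k}\ln\frac{2\delta}{\beta_j}\Big). \tag{11}$$

*For some $n$ there is a distribution over games on $Q_1=\{1\}\times\mathbb B^n$ and $Q_2=\mathbb B^n$, with $\|A\|\le\sqrt2$ and $\delta_j\ge\beta_j$ for all $j\le k$, that has the following property. Any randomized algorithm using fewer than $T$ products with $A$ and $A^{\mathrm T}$ finds $x\in Q_1$ with $f(x)\le v+\epsilon$ with probability at most $1/10$.*

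The right side of (11) matches the guarantee (7) for this class up to an absolute constant. The proof uses the following result of Shamir [16, Lemma 4], which builds on [4, 7].

**Lemma 10** *Let $\Sigma$ be a fixed diagonal matrix, $U$ a uniformly random orthogonal matrix, and $b$ an independent standard Gaussian vector. Put $g_0=U^{\mathrm T}b$. Suppose a deterministic algorithm, given $\Sigma$ and $b$, adaptively chooses $x_1,\dots,x_T$ and observes $U\Sigma U^{\mathrm T}x_t$ after each choice. Then there are random vectors $g_1,\dots,g_T$ such that $g_0,\dots,g_T$ are independent standard Gaussians and, almost surely,*

$$\Sigma U^{\mathrm T}x_T\in\operatorname{span}\{\Sigma^jg_i:\ 0\le i\le T,\ 1\le j\le T\}.$$

In [16] every eigenvalue is given high multiplicity. We may use only $k$ small eigenvalues, so we will condition $g_0$ to put weight on them.

PROOF OF THEOREM 9. *Step 1: a polynomial inequality.* Let $\lambda_j=j^2\beta_{j-1}$ for $1\le j\le k$, and let

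$$S=[-1,-\delta]\cup\{\lambda_1,\dots,\lambda_k\}\cup[\delta,1].$$

Let $\mathcal P$ be the set of real polynomials $p$ of degree at most $T$ with $p(0)=1$. We claim that $\max_{\lambda\in S}|\lambda p(\lambda)|>8\epsilon$ for every $p\in\mathcal P$.

Suppose not. Then $|p|\le8\epsilon/\delta$ on the two intervals. The Green function of their complement is

$$\tfrac12\ln\big|w+\sqrt{w^2-1}\big|,\qquad w=\frac{1+\delta^2-2\zeta^2}{1-\delta^2}.$$

On the circle $|\zeta|=\delta$ we have $|w-1|\le16\delta^2/3$. Since $\ln|w+\sqrt{w^2-1}|\le\sqrt{2|w-1|}$, the Green function is at most $2\delta$ there. The Bernstein–Walsh inequality gives $|p(\zeta)|\le(8\epsilon/\delta)\exp(2\delta T)$ on the circle.

Let $q(\zeta)=\prod_{j=1}^k(1-\zeta/\lambda_j)$. The hypothesis on the $\beta_j$ gives $\delta/\lambda_j-1\ge\sqrt{2\delta/\beta_{j-1}}$. So $|q|\ge\prod_{j<k}\sqrt{2\delta/\beta_j}$ on the circle. Since the $\beta_j$ are nondecreasing, Euler's product for the sine gives

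$$|\lambda_jq'(\lambda_j)|=\prod_{i\le k,\ i\ne j}\Big|1-\frac{\lambda_j}{\lambda_i}\Big|\ \ge\prod_{i\ge1,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac12.$$

Integrate $p(\zeta)/(\zeta q(\zeta))$ around the circle. The residue at $0$ is $1$. The other residues have total modulus at most $\sum_j16\epsilon/(j^2\beta_0)\le1/2$. Hence

$$\frac12\ \le\ \frac{8\epsilon}\delta\,\exp(2\delta T)\prod_{j<k}\sqrt{\frac{\beta_j}{2\delta}},$$

which contradicts (11). This proves the claim.

*Step 2: the games.* By the minimax theorem, some probability measure $\mu$ on $S$ satisfies $\int\lambda^2p(\lambda)^2\,d\mu\ge(8\epsilon)^2$ for all $p\in\mathcal P$. By Carathéodory's theorem we may take its support to be finite. Let $\Sigma_0$ be the diagonal matrix of the support points, and let $h$ have entries $\frac12\lambda\sqrt{\mu(\{\lambda\})}$. Then

$$\|\Sigma_0^{-1}h\|=\tfrac12,\qquad\|p(\Sigma_0)h\|\ge4\epsilon\quad\text{for all }p\in\mathcal P.$$

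The support has more than $T$ points, since otherwise some $p\in\mathcal P$ would vanish on it. So there is a constant $C_0$ with $\max_{[-1,1]}|p|\le C_0\|p(\Sigma_0)h\|$ for all polynomials $p$ of degree at most $T$.

Fix distinct numbers $t_0,\dots,t_T\in[\delta,1]$. Let $\Sigma_1$ be diagonal, with each $t_l$ repeated $N$ times, and let $\Sigma=\Sigma_0\oplus\Sigma_1$. Draw $U$ and $b$ as in Lemma 10, conditioned on the event

$$\|g_0-(h,0)\|\le\min\{\beta_0/4,\ 1/(4C_0)\}, \tag{12}$$

which has positive probability. Put $B=U\Sigma U^{\mathrm T}$ and $A=[\,-b\ \ B\,]^{\mathrm T}$, so that $f(1,x)=\|Bx-b\|$.

We have $\|B^{-1}b\|\le3/4$, so $v=0$ and $\|A\|\le\sqrt2$. The singular values of $B$ below $\delta$ are simple and lie among $\lambda_1,\dots,\lambda_k$. Hence $\delta_j\ge\beta_j$ for $j\le k$.

*Step 3: failure of the algorithm.* Fix the algorithm's random seed and reveal $b$ to it. Each product with $A$ or $A^{\mathrm T}$ can then be simulated by one product with $B$. Regard the output as query $x_T$. By Lemma 10,

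$$U^{\mathrm T}(b-Bx_T)=p(\Sigma)g_0+r,\qquad r=\sum_{i=1}^Tp_i(\Sigma)g_i,$$

where $p\in\mathcal P$ and each $p_i$ has degree at most $T$. The event (12) concerns only $g_0$, so $g_1,\dots,g_T$ remain independent standard Gaussians after conditioning.

Split $r=(r_0,r_1)$ according to the blocks of $\Sigma$, and put $E=\sum_{i,l}p_i(t_l)^2$. Apply the law of large numbers to the Gram matrix of $g_1,\dots,g_T$ on each eigenspace of $\Sigma_1$. With probability tending to one as $N\to\infty$, it gives $\|r_1\|^2\ge NE/2$ simultaneously for all choices of the $p_i$.

On the other hand, interpolation at $t_0,\dots,t_T$ gives $\|r_0\|^2\le YE$, where $Y$ is a finite random variable whose law does not depend on $N$. For large $N$, chosen independently of the algorithm, we therefore have $\|r_0\|\le\|r_1\|$ with probability at least $9/10$.

On this event, put $a=p(\Sigma_0)h$. Then

$$\|(a,0)+r\|^2\ge\|a+r_0\|^2+\|r_0\|^2\ge\tfrac12\|a\|^2.$$

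By (12), $\|p(\Sigma)g_0-(a,0)\|\le\|a\|/4$. Consequently

$$\|Bx_T-b\|\ \ge\ \Big(\frac1{\sqrt2}-\frac14\Big)\,4\epsilon\ >\ \epsilon.\qquad\square$$

## 4 Conclusions

Each player of a zero-sum game has a sequence of condition measures that plays the role of the singular values of a linear system. With $\mathcal O(k+1)$ vectors of memory, an $\epsilon$-equilibrium can be found at the rate set by $\delta_k$ of either player, and the smaller measures enter only through their logarithms. Over general convex strategy sets, this bound cannot be improved in the range covered by Theorem 9.

The results have three limitations. First, $\delta_k$ is positive only if $k$ is at least the dimension of the player's optimal set. That dimension is often large in sequential games. The bound of [8] may then be better, and alternating the two algorithms attains the better bound up to a constant factor. Second, the lower bound uses Euclidean balls, so the geometry of simplices may permit further savings. Third, we count matrix-vector products and solve the auxiliary problems exactly. Our constants are large, and we have not tested the method numerically.

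It remains open whether (7) can be attained deterministically for $k\ge1$. It is also open whether an error bound for one player suffices for a comparable rate when that player's optimal set has high dimension.

## References

[1] I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. In *NeurIPS*, 2024.

[2] D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 201:133–184, 2023.

[3] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48:499–523, 1986.

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 71(4), 2024.

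[5] R. Cole, C. Hertrich, Y. Tao, and L. Végh. A first order method for linear programming parameterized by circuit imbalance. In *IPCO*, 2024.

[6] D. Dadush, L. Végh, and G. Zambelli. Rescaling algorithms for conic feasibility. *Mathematics of Operations Research*, 45(2), 2020.

[7] M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. In *COLT*, 2026. arXiv:2602.04842.

[8] A. Gilpin, J. Peña, and T. Sandholm. First-order algorithm with $\mathcal O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming*, 133:279–298, 2012.

[9] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

[10] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[11] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

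[12] H. Lu and J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664, 2023.

[13] B. Mordukhovich, J. Peña, and V. Roshchina. Applying metric regularity to compute a condition measure of a smoothing algorithm for matrix games. *SIAM Journal on Optimization*, 20(6), 2010.

[14] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

[15] R. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. *SIAM Journal on Numerical Analysis*, 24(2):355–365, 1987.

[16] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[17] N. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[18] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38(2):431–446, 2000.

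[19] C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. In *ICLR*, 2021.

[20] Z. Xiong. Accessible complexity bounds for restarted PDHG on linear programs with a unique optimizer. arXiv:2410.04043, 2024.
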